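# The Price of Freezing: Tight Round Complexity of Federated Learning with Partially Trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients often freeze part of the model during local training, yet it has not been known how many communication rounds this costs. We determine the cost in high dimension. Suppose that every client freezes a fraction $\eta$ of the parameters in each round. Then $\Theta(\sqrt{\eta\kappa}\log\frac1\epsilon)$ rounds are necessary and sufficient for strongly convex losses with condition number $\kappa$. For $\beta$-smooth non-convex losses with initial gap $F$, the answer is $\Theta(\eta\beta F/\epsilon)$. These rates are for identical clients, who would need one round if nothing were frozen. The lower bounds hold for all randomized algorithms, with adaptive masks, unlimited local computation and unlimited uploads. Thus freezing one percent of a model reduces the worst-case benefit of local training to a constant factor. The matching algorithm freezes a uniformly random set and also handles heterogeneous clients. Finally, we extend the non-convex lower bound, up to logarithms, to every parametrization that satisfies a geometric thinness condition. This includes subspace training, sparse fine-tuning, and low-rank adapters of rank proportional to the width.

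## 1 Introduction

Federated Learning (FL) saves communication by letting clients train for a long time between exchanges with the server [2]. When the clients have similar losses, the saving is provable: the number of rounds depends on their dissimilarity instead of on the smoothness constant [4–7]. These guarantees assume that a client may change every parameter. Many systems instead train one block, a subnetwork or a low-rank adapter [8–12].

Liu et al. [1] faced this choice in designing FedBCGD, where each client uploads one of $N$ parameter blocks and a small shared block. They first froze the blocks that are not uploaded, and observed poor convergence. Their final method trains all parameters and discards most of the result. The evidence for this choice is experimental, and they leave open how a model should be divided into blocks.

This raises a basic question. *Can a better partition, a larger shared block or a better server make frozen training as effective as full training?* We show that none of them can, and we find the exact cost of freezing.

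**Table 1.** Worst-case rounds with identical clients in high dimension, for $\eta\kappa\ge1024$ and $\epsilon\le\frac14$ (strongly convex) or $\beta F/\epsilon\ge C/\eta^2$ (non-convex). A dash marks a case not treated here.

| Local training | Strongly convex | Non-convex |
|---|---|---|
| None: one gradient per round [20, 21, 25] | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ | $\Theta(\beta F/\epsilon)$ |
| All parameters trained, one block uploaded | $1$ | $1$ |
| **Fraction $\eta$ frozen** (Theorems 1, 2) | $\Theta(\sqrt{\eta\kappa}\log\frac1\epsilon)$ | $\Theta(\eta\beta F/\epsilon)$ |
| **Subspaces of codimension $\eta d$** (Theorems 2, 3) | – | $\tilde\Theta(\eta\beta F/\epsilon)$ |
| **Low-rank or sparse updates** (Theorem 3) | – | $\tilde\Theta(\beta F/\epsilon)$ |

**Our motivations and contributions.** We let each client see its loss and full gradient at *every* point compatible with its frozen parameters. Standard hard instances fail against this oracle. A quadratic is revealed in one round by masks whose trained blocks cover all coordinates. A function of a few hidden random directions is revealed by one mask, since the trained parameters can produce any correlations with those directions. Our contributions are as follows.

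- **Lower bounds for freezing.** We draw each hidden direction from a large public dictionary of sparse vectors. A public seminorm, which we call a guard, is almost zero on the dictionary. It becomes large whenever a masked update correlates with a typical dictionary element. The guards hide all but one new direction per round, and they increase the smoothness constant by only a factor $O(1/\eta)$.

- **A matching algorithm.** Training outside a random frozen set approximates a proximal step with parameter of order $\eta\beta$. This attains both lower bounds, so no rule for dividing the model beats a random one by more than a constant in the worst case.

- **General parameter-efficient training.** For general parametrizations we use a single guard, which must hide all directions without ruining smoothness. We arrange the directions in a soft binary search tree, at a cost of only a polylogarithmic factor.

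## 2 Related Work

- **Local training.** DANE [4] and SCAFFOLD [3] correct client drift by a linear term. With second-order heterogeneity $\tau$, full local training attains $O((1+\sqrt{\tau/\mu})\log\frac1\epsilon)$ rounds [6], and about $\tau F/\epsilon$ rounds without convexity [7]. The corresponding lower bounds [5, 7] restrict the form of the algorithm and vanish when $\tau=0$. Ours hold at $\tau=0$.

- **Partial model training.** Independent subnetwork training [8], FedPart [10] and FedPLT [11] are specific methods of this kind. Shulgin and Richtárik [9] exhibit an irreducible bias for subnetwork training on quadratics with one local step. We know of no earlier tight lower bound covering all algorithms with adaptive masks and unlimited local work.

- **Block coordinate descent methods.** Exact block minimization can be combined with acceleration [13, 14]. The lower bounds of [15, 16] concern restricted classes of methods with block gradients or single-coordinate minimization. For quadratics, the link between random subspace steps and regularized full steps is known from sketch-and-project analysis [17]. Our algorithm combines this idea with the DANE correction, the multilevel debiasing of proximal steps in [24], and acceleration under relative noise [29].

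- **Oracle lower bounds.** We build on Nemirovski's maximum of shifted functions [18], smoothing by infimal convolution [19], and randomly hidden chains [20, 21]. The closest constructions are the wall function of Bubeck et al. [22], which hides a function from polynomially many points, and the lower bound of Carmon et al. [23] for an oracle that reveals a small ball. Our oracle reveals an unbounded set of dimension $(1-\eta)d$. Our dictionaries use Nisan–Wigderson designs [26] and Maurey's sampling argument [27].

## 3 FL with Restricted Local Training

There are $M$ clients, and the objective is
$$f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad x\in\mathbb R^d .$$
The function $f$ is $\beta$-smooth with infimum $f^\star$, and training starts at $0$.

In the **strongly convex** case, $f$ is $\mu$-strongly convex and $\kappa=\beta/\mu$. An output $\hat x$ succeeds if $f(\hat x)-f^\star\le\epsilon(f(0)-f^\star)$.

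In the **non-convex** case, $f(0)-f^\star\le F$. An output succeeds if $\|\nabla f(\hat x)\|^2\le\epsilon$.

### 3.1 The class of algorithms

In each round the server assigns a *search set* $A_i\subset\mathbb R^d$ to each client. It then learns $f_i(x)$ and $\nabla f_i(x)$ for all $x\in A_i$. The search sets and the final output may depend arbitrarily on earlier answers and on random bits.

A search set is **$\eta$-frozen** if it has the form
$$A=\{x:\ x_j=a_j\text{ for all }j\notin S\},\qquad |S|\le(1-\eta)d .$$
Both the trained set $S$ and the frozen values $a$ are arbitrary. This covers shared blocks, changing partitions, pruning ($a=0$), momentum, control variates and any local optimizer. The frozen variant of FedBCGD with equal blocks has $\eta\approx1-1/N$. If a client switches to a new search set during training, each switch counts as a round.

To cover other parametrizations, call $A$ **$\theta$-thin**, where $0<\theta\le1$, if for every $x\in\mathbb R^d$ and $\varrho>0$,
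$$\Pr_u\big[\operatorname{dist}(x+\varrho u,A)\le\theta\varrho\big]\le e^{-\sqrt d}.$$
Here $u$ is uniform on the unit sphere. In words, a thin set stays away from almost all of every sphere.

### 3.2 The random freezing algorithm

Assume that $\nabla(f-f_1)$ is $\tau$-Lipschitz and that $\eta d$ is an integer. Put $\lambda=64(\tau+\eta\beta)+\mu$, with $\mu=0$ in the non-convex case. If $\eta>\frac1{64}$ or $\lambda>\frac\beta4$, we run Nesterov's method or gradient descent. Otherwise we run Algorithm 1.

**Algorithm 1 (random freezing).**

*Subroutine* $\mathrm{Solve}(w,y)$, which takes two rounds:

1. Collect $\nabla f_i(w)$ from all clients.
2. Draw a uniformly random set $Z$ of $\eta d$ coordinates. Client 1 returns a minimizer, subject to $x_Z=w_Z$, of
$$f_1(x)+\langle\nabla f(w)-\nabla f_1(w),x\rangle+\tfrac\tau2\|x-w\|^2+\tfrac\lambda2\|x-y\|^2 .$$

*Strongly convex case.* Set $\alpha=\frac14\sqrt{\mu/\lambda}$ and $x=z=0$. Repeat the following steps $n=\lceil\alpha^{-1}\ln(20/\epsilon)\rceil$ times, and then output $\mathrm{Solve}(x,x)$.

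1. Set $y=w_0=(x+\alpha z)/(1+\alpha)$. Draw $J\ge1$ with $\Pr[J=j]=2^{-j}$.
2. Compute $w_j=\mathrm{Solve}(w_{j-1},y)$ for $j\le J$. Set $\hat g=\lambda2^J(w_{J-1}-w_J)$.
3. Update $x\leftarrow w_1$ and $z\leftarrow(1-\alpha)z+\alpha y-(2\alpha/\mu)\hat g$.

*Non-convex case.* Set $y_0=0$ and $y_{i+1}=\mathrm{Solve}(y_i,y_i)$ for $i<n=\lceil320\lambda F/\epsilon\rceil$. Choose $i<n$ uniformly. From $y_i$, take $k=\lfloor\beta/(4\lambda)\rfloor$ gradient steps of size $1/\beta$, and output the queried point with the smallest gradient.

Each client uploads at most $d$ numbers per round.

## 4 Theoretical Guarantees

Below, $c$ and $C$ are positive absolute constants and $\mathrm{poly}$ is a fixed polynomial. All proofs are in the Appendix.

### 4.1 Lower bounds for freezing

**Theorem 1.** *Let $0<\eta<1$, and consider any randomized $R$-round algorithm with $\eta$-frozen search sets. In each case below there is an instance with $f_1=\dots=f_M$ on which it fails with probability at least $9/10$.*

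***Strongly convex:*** *$\eta\kappa\ge1024$, $d\ge\mathrm{poly}(\kappa,1/\epsilon,\log M)$, and*
$$R<\frac{\sqrt{\eta\kappa}}{32}\ln\frac1{2\epsilon}.$$

***Non-convex:*** *$\eta\beta F/\epsilon\ge C$, $d\ge\mathrm{poly}(\beta F/\epsilon,\log M)$, and*
$$R\le c\,\frac{\eta\beta F}{\epsilon}.$$

On the same instances, $N$ clients can each run gradient descent on all parameters and upload one block of the common result. This takes one round and $d/N$ numbers per client. The gap between the two designs compared in [1] is therefore unbounded. It persists if the frozen design has a shared block containing 99% of the model, or has $\exp(d^{c})$ clients.

### 4.2 Upper bounds for random freezing

**Theorem 2.** *The method of Section 3.2 uses $\eta$-frozen search sets. With probability at least $4/5$, it succeeds within the following number of rounds.*

***Strongly convex:***
$$R=O\Big(\Big(1+\sqrt{\frac{\tau+\eta\beta}{\mu}}\Big)\log\frac2\epsilon\Big).$$

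***Non-convex:***
$$R=O\Big(\frac{(\tau+\eta\beta)F}{\epsilon}+\frac1\eta\Big).$$

At $\tau=0$, these bounds match Theorem 1 up to constants throughout the range of Table 1. In the rates, freezing a fraction $\eta$ acts like an additional heterogeneity of $\eta\beta$.

### 4.3 Lower bounds for general parametrizations

**Theorem 3.** *Let $\mathcal A$ be a finite family of $\theta$-thin sets, and let $X=\theta^2\beta F/\epsilon\ge C$. Suppose that $d\ge\mathrm{poly}(\beta F/\epsilon,\log M,\log\log(4|\mathcal A|))$. Every randomized algorithm with search sets in $\mathcal A$ and*
$$R\le c\,X/\log^3X$$
*rounds fails with probability at least $9/10$ on some non-convex instance with identical clients.*

Finiteness only asks that a search set be described by a finite message. Any $\mathrm{poly}(d)$ number of bits is allowed. The usual parametrizations are thin.

**Proposition 1.** *For sufficiently large $d$, the following hold.*

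1. *An affine subspace of codimension at least $\eta d$ is $(\sqrt\eta/2)$-thin.*
2. *Let $L\ge1$. Suppose that for all $r'\le r$, the intersection of $A$ with any ball of radius $r$ is covered by $(Lr/r')^{(1-\eta)d}$ balls of radius $r'$. Then $A$ is $(8L)^{-1/\eta}$-thin.*
3. *The sets $a+\{v:\|v\|_0\le d/2\}$ are $c$-thin. For $d=n^2$, so are the sets $a+\{V\in\mathbb R^{n\times n}:\operatorname{rank}V\le n/5\}$.*

Consequently, federated low-rank adaptation of a large layer needs $\tilde\Omega(\beta F/\epsilon)$ rounds in the worst case, which is the cost of plain gradient descent. This holds even if every adapter is optimized globally and merged into the base model after each round.

## 5 Conclusion

We determined the round complexity of FL with frozen parameters, and showed that the non-convex barrier extends to general parameter-efficient training. The results give a worst-case justification for training every parameter even when only one block is uploaded. They require polynomially large dimension and do not rule out gains on losses with additional structure. It remains open whether the logarithms in Theorem 3 and the additive $1/\eta$ in Theorem 2 are needed.

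## Appendix A: Basic Facts and Notations

Norms are Euclidean, and auxiliary symbols are local to each proof.

**Envelopes.** Suppose that $\phi+\frac L4\|\cdot\|^2$ is convex. The $L$-envelope of $\phi$ is
$$e(x)=\min_z\ \phi(z)+\tfrac L2\|z-x\|^2 .$$
The unique minimizer $z$ is the *proximal point*, and $\nabla e(x)=L(x-z)\in\partial\phi(z)$, where $\partial$ is the Clarke subdifferential. The identity $e(x)=\frac L2\|x\|^2-(\phi+\frac L2\|\cdot\|^2)^*(Lx)$ shows that $e$ is $L$-smooth. It also shows that $e$ is $\frac{\mu L}{\mu+L}$-strongly convex if $\phi$ is $\mu$-strongly convex. Moreover, $e\le\phi$ and $\inf e=\inf\phi$.

**Locality.** Suppose that two such functions agree near the proximal point of $x$ for one of them. Both proximal problems are strongly convex, so they have the same solution. The two envelopes then have the same value and gradient at $x$.

**Rescaling.** Let $f\ge0$ be $L$-smooth with $f(0)\le\Delta$, and put $s=32L\sqrt\epsilon/\beta$. The function $\tilde f(x)=(\beta s^2/L)f(x/s)$ is $\beta$-smooth. It has $\|\nabla\tilde f(sx)\|^2>\epsilon$ whenever $\|\nabla f(x)\|>\frac1{32}$. Its initial gap is at most $F$ provided that
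$$L\Delta\le\beta F/(1024\epsilon).\tag{1}$$
Dilations preserve both $\eta$-frozen sets and $\theta$-thin sets.

## Appendix B: Main Lemmas

Each hard function depends on independent vectors $u_1,\dots,u_T$, where $u_t$ is uniform in a fixed finite set $\mathcal D_t$. Each construction specifies a relation "$u$ is *hidden* on $A$", which depends only on $u$ and $A$.

**Lemma 1 (One direction per round).** *Let $p=1/(10MT^2)$ and assume the following.*

*(a) If $A$ is an allowed search set or a singleton, then each $u_t$ is hidden on $A$ with probability at least $1-p$.*

*(b) For each $r$ there is a function $f^{(r)}$, depending only on $u_1,\dots,u_r$, such that $(f,\nabla f)=(f^{(r)},\nabla f^{(r)})$ on $A$ whenever $u_r,\dots,u_T$ are hidden on $A$.*

*Then for any algorithm with at most $T-1$ rounds, $u_T$ is hidden on $\{\hat x\}$ with probability at least $9/10$.*

*Proof.* Fix the random bits of the algorithm, and simulate it by answering round $r$ with $f^{(r)}$. The simulated search sets of round $r$ depend only on $u_1,\dots,u_{r-1}$. The simulated output does not depend on $u_T$.

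Apply (a) and a union bound over at most $MT^2$ events. With probability at least $9/10$, every $u_t$ is hidden on all search sets of rounds $r\le t$, and $u_T$ is hidden on the output. On this event, (b) and induction show that the real run equals the simulated one. ∎

By averaging, the conclusion also holds for some fixed choice of $u_1,\dots,u_T$, with probability taken over the algorithm alone.

**Lemma 2 (Guards for frozen sets).** *Let $\eta,\gamma,p\in(0,1)$ and $d\ge\mathrm{poly}(T,1/\eta,1/\gamma,\log(1/p))$. There are finite sets $\mathcal D_1,\dots,\mathcal D_T$ of unit vectors, and symmetric compact convex sets $\mathcal W_1,\dots,\mathcal W_T$, with the following properties. Write $h_t(x)=\max_{w\in\mathcal W_t}\langle w,x\rangle$.*

1. *For $u\in\mathcal D_t$ and $w\in\mathcal W_t$, we have $\|w\|^2\le3/\eta$ and $|\langle u,w\rangle|\le\gamma$.*
2. *For $s\ne t$, $v\in\mathcal D_s\cup\mathcal W_s$ and $v'\in\mathcal D_t\cup\mathcal W_t$, we have $|\langle v,v'\rangle|\le\gamma$.*
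3. *For every $\eta$-frozen set $A$, including singletons, all but a fraction $p$ of the vectors $u\in\mathcal D_t$ satisfy*
$$|\langle u,x\rangle|\le h_t(x)\quad\text{for all }x\in A.\tag{2}$$

*Proof.* Put $\delta=\gamma\eta^2/32$ and $k=\lceil(4/\eta)\ln(2/p)\rceil$. Choose a prime $q\in[\sqrt d,4\sqrt d]$ and let $m=\lfloor d/q\rfloor\le q$. For $d$ as stated, $m>T$ and $m\ge8k/\delta^4$. Identify $mq$ of the coordinates with the grid $I\times\mathbb F_q$, where $I\subset\mathbb F_q$ has size $m$.

Let $\mathcal G_t$ consist of the graphs over $I$ of the polynomials $tY^k+P(Y)$ with $\deg P<k$. Any two distinct graphs, from the same family or from different families, share at most $k$ points.

Let $\ell=\lceil\eta m/2\rceil$. For a graph $G$ and a subset $Z\subset G$ of size $\ell$, define
$$u_G=\frac{\mathbf 1_G}{\sqrt m},\qquad w_{G,Z}=u_G-\frac{\sqrt m}{\ell}\mathbf 1_Z .$$
Let $\mathcal D_t=\{u_G:G\in\mathcal G_t\}$. Let $\mathcal W_t$ be the Minkowski sum of $\operatorname{conv}\{\pm w_{G,Z}:G\in\mathcal G_t\}$ and the ball of radius $\gamma\eta/8$.

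*Properties 1 and 2.* We have $\langle u_G,w_{G,Z}\rangle=0$ and $\|w_{G,Z}\|^2=m/\ell-1\le2/\eta$. All entries of these vectors are at most $2/(\eta\sqrt m)$ in absolute value. Vectors on distinct graphs therefore have inner product at most $4k/(\eta^2m)\le\gamma/2$ in absolute value. The added ball changes an inner product by at most $2(\gamma\eta/8)\sqrt{2/\eta}+(\gamma\eta/8)^2\le\gamma/2$, and it keeps norms below $\sqrt{3/\eta}$.

*Property 3.* Let $G$ be uniform in $\mathcal G_t$. Any $k$ distinct coordinates lie in $G$ with probability at most $q^{-k}$. Apply Markov's inequality to the number of ordered $k$-tuples of distinct points of $G\cap E$. For any set $E$ of coordinates and any real $\nu>k$, this gives
$$\Pr[|G\cap E|\ge\nu]\le\Big(\frac{|E|}{q(\nu-k)}\Big)^k.\tag{3}$$

Let $A$ have trained set $S$ and frozen values $a$. Set $a_j=0$ for $j\in S$, so that $\|a\|\le\|x\|$ on $A$. We use (3) twice.

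First take $E=S$ and $\nu=(1-\eta/2)m$. Then $|S|/q\le(1-\eta)(m+1)\le(1-7\eta/8)m$ and $\nu-k\ge(1-5\eta/8)m$. The probability in (3) is at most $(1-\eta/4)^k\le p/2$. Outside this event, $G\setminus S$ contains a set $Z$ of size $\ell$.

Next take $E=\{j:|a_j|>\delta\|a\|/\sqrt m\}$ and $\nu=\delta^2m$. Then $|E|\le q/\delta^2$ and $\nu-k\ge2/\delta^2$, so the probability is at most $2^{-k}\le p/2$. Outside this event,
$$\sum_{j\in G}|a_j|\le2\delta\sqrt m\,\|a\|,$$
by the definition of $E$ on $G\setminus E$ and by Cauchy–Schwarz on $G\cap E$.

When neither event occurs, every $x\in A$ satisfies
$$|\langle u_G-w_{G,Z},x\rangle|=\frac{\sqrt m}{\ell}\Big|\sum_{j\in Z}a_j\Big|\le\frac{4\delta}{\eta}\|x\|=\frac{\gamma\eta}8\|x\|.$$
This implies (2). ∎

**Lemma 3 (One guard for thin sets).** *Let $\mathcal A$ be a finite family of $\theta$-thin sets. Let $B\ge1$, $\gamma=1/(8B)$, $p\in(0,1)$ and $d\ge\mathrm{poly}(T,B,1/\theta,\log(1/p),\log\log(4|\mathcal A|))$. There are disjoint finite sets $\mathcal D_1,\dots,\mathcal D_T$ of unit vectors, with union $\mathcal D$, such that the following hold. Write $\mathcal K=\operatorname{conv}(\{0\}\cup B\mathcal D)$.*

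1. *Distinct $u,u'\in\mathcal D$ satisfy $|\langle u,u'\rangle|\le\gamma$.*
2. *If $A\in\mathcal A$ or $A$ is a singleton, all but a fraction $p$ of the vectors $u\in\mathcal D_t$ satisfy*
$$\langle u,x\rangle\le\frac3\theta\operatorname{dist}(x,\mathcal K)+\frac14\quad\text{for all }x\in A.\tag{4}$$

*Proof.* Put $s=\lceil2048B^2/\theta^2\rceil$, $q=\lceil\log_2|\mathcal A|\rceil+1$ and $n=T\lceil sq/p\rceil$. Draw independent uniform unit vectors $v_1,\dots,v_n$, split them into $T$ equal groups, and set $v_0=0$. Property 1 fails with probability at most $n^2e^{-\gamma^2d/2}\le\frac14$.

Fix $A\in\mathcal A$. A tuple $(j_1,\dots,j_s)\in\{0,\dots,n\}^s$ defines the point
$$z=\frac Bs\sum_{l}v_{j_l}=\sum_{j\ge1}\lambda'_jv_j,$$
where $\lambda'_j$ is $B/s$ times the multiplicity of $j$. Call the tuple a *witness for $i$* if $\lambda_i'>0$ and $\operatorname{dist}(z,A)\le\theta\lambda'_i$. By thinness, a fixed tuple is a witness for $i$ with probability at most $e^{-\sqrt d}$, conditionally on all vectors other than $v_i$.

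*Few indices have witnesses.* If $sq$ indices have witnesses, we can greedily choose $i_1,\dots,i_q$ and their witnesses so that $i_l$ occurs in no earlier witness. A fixed pattern of this kind occurs with probability at most $e^{-q\sqrt d}$, as we see by integrating over $v_{i_q},v_{i_{q-1}},\dots$ in turn. There are at most $(n+1)^{(s+1)q}$ patterns, and $(n+1)^{s+1}e^{-\sqrt d}\le\frac14$ for $d$ as stated. A union bound over $\mathcal A$ gives total probability at most $|\mathcal A|4^{-q}\le\frac14$.

We can therefore fix vectors that satisfy Property 1 and for which, for each $A\in\mathcal A$, fewer than $sq$ indices have witnesses.

*A violation of (4) yields a witness.* Suppose that $v_i$ violates (4) at $x\in A$. Let $\omega=\operatorname{dist}(x,\mathcal K)$. Write the nearest point of $\mathcal K$ as $\bar x=\sum_j\lambda_jv_j$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le B$. Since $\langle v_i,x\rangle\le\omega+\lambda_i+\frac18$, we obtain
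$$\lambda_i>2\omega/\theta+\tfrac18 .$$
For a single point $x$ this holds for at most $8B\le sq$ indices, which settles singletons.

For $A\in\mathcal A$, sample $s$ independent indices, taking $j\ge1$ with probability $\lambda_j/B$ and $0$ otherwise. Then
$$\mathbb E\big[\|z-\bar x\|^2+(\lambda_i'-\lambda_i)^2\big]\le2B^2/s\le(\theta/32)^2 .$$
Hence some tuple has $\lambda_i'\ge\lambda_i-\frac1{32}>0$ and
$$\operatorname{dist}(z,A)\le\omega+\theta/32\le\theta(\lambda_i/2+1/32)\le\theta\lambda'_i .$$
This tuple is a witness for $i$. So fewer than $sq$ vectors violate (4), which is at most a fraction $p$ of any group. ∎

## Appendix C: Proof of Theorem 1

We use Lemma 2 with $T=R+1$ and $p=1/(10MT^2)$. "Hidden" means (2), so condition (a) of Lemma 1 holds. Each $h_t$ is a seminorm whose subgradients lie in $\mathcal W_t$, and it does not depend on $u_1,\dots,u_T$.

### C.1 The strongly convex case

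**Construction.** Let $H=\sqrt{\eta\kappa}/16\ge2$. For $t\le T$ put
$$\xi_t=(1-1/H)^{(t-1)/2},\qquad\alpha_t=2H\xi_t,\qquad c_t=\sum_{s\le t}\xi_su_s,$$
and let $c_0=0$. The bound on $R$ gives $\xi_T^2\ge e^{-2R/H}>2\epsilon$. Take $\gamma=\xi_T^2/(20T^2)$. The dimension required by Lemma 2 is then polynomial in the stated parameters.

Define
$$\phi_t(x)=\tfrac12\|x-c_{t-1}\|^2+H\xi_t^2+\alpha_t\big(h_t(x)-\langle u_t,x\rangle\big)+2\sum_{s=t+1}^{T}\alpha_sh_s(x)\qquad(t\le T),$$
and $\phi_{T+1}(x)=\frac12\|x-c_T\|^2$. Put $\phi=\max_{t\le T+1}\phi_t$ and $\phi^{(r)}=\max_{t\le r}\phi_t$.

Let $f$ and $f^{(r)}$ be their $L$-envelopes with $L=\kappa-1$. Each $\phi_t$ is $1$-strongly convex, so $f$ is $L$-smooth and $(L/\kappa)$-strongly convex. Multiplying by $\beta/L$ gives the required constants without changing relative errors.

**The minimum is zero.** We have $\sum_{s\ge t}\xi_s^2\le H\xi_t^2$, $\langle u_t,c_T\rangle\ge\xi_t-\gamma T$ and $h_s(c_T)\le\gamma T$. Hence, for $t\le T$,
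$$\phi_t(c_T)\le\big(\tfrac12+1-2\big)H\xi_t^2+7H\gamma T^2\le0 .$$
Since $\phi\ge\phi_{T+1}\ge0$ and $\phi_{T+1}(c_T)=0$, we get $f^\star=0$.

**Later pieces are inactive.** Expand the definitions and use $H\xi_t^2-H\xi_{t+1}^2\ge\xi_t^2$, where $\xi_{T+1}=0$. For $t\le T$ this gives
$$\phi_{t+1}(z)-\phi_t(z)\le-\tfrac12\xi_t^2+\gamma T\xi_t+\sum_{s=t}^{\min(t+1,T)}\alpha_s\big(|\langle u_s,z\rangle|-h_s(z)\big).$$
Suppose that
$$|\langle u_s,z\rangle|\le h_s(z)+\frac{\xi_s}{16H}\qquad\text{for }r\le s\le T.\tag{5}$$
For $t\ge r$, the difference above is then at most $(-\frac12+\frac1{20}+\frac14)\xi_t^2<0$. Thus $\phi=\phi^{(r)}$ near $z$. Taking $z=0$ and $r=1$ gives $f(0)\le\phi(0)=H$.

**The proximal point satisfies (5).** Suppose that $u_r,\dots,u_T$ are hidden on $\{x\}$. Let $z$ be the proximal point of $x$ for $\phi^{(r)}$. Its optimality condition reads $\kappa z=Lx-g$, where
$$g=\sum_s(-a_su_s+b_sw_s),\qquad0\le a_s\le\alpha_s,\quad0\le b_s\le2\alpha_s,\quad w_s\in\mathcal W_s .$$
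By Lemma 2,
$$|\langle u_s,g\rangle|+h_s(g)\le\alpha_s(1+6/\eta)+12\gamma HT\le8\alpha_s/\eta .$$
For $s\ge r$, inequality (2) therefore gives
$$\kappa|\langle u_s,z\rangle|\le h_s(Lx)+|\langle u_s,g\rangle|\le\kappa h_s(z)+8\alpha_s/\eta .$$
This is (5), because $8\alpha_s/(\eta\kappa)=\xi_s/(16H)$. Locality now gives condition (b) of Lemma 1.

**Conclusion.** By Lemma 1, $u_T$ is hidden on $\{\hat x\}$ with probability at least $9/10$. The proximal point $z$ of $\hat x$ then satisfies (5) with $r=T$. Therefore
$$f(\hat x)\ge\phi_T(z)\ge H\xi_T^2-\tfrac18\xi_T^2>\epsilon H\ge\epsilon\,(f(0)-f^\star).\qquad∎$$

### C.2 The non-convex case

**Construction.** Take $\gamma=1/(24T)$. Let $y_t(x)=\langle u_t,x\rangle-h_t(x)$, which is concave. Define
$$\sigma(y)=\begin{cases}0,&y\le\frac12,\\(y-\frac12)^2,&\frac12\le y\le1,\\y-\frac34,&y\ge1.\end{cases}$$
Put
$$\phi_t=\max\{0,\ 1-y_t,\ 2+2h_t-\sigma(y_{t-1})\},$$
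omitting the third entry when $t=1$. Let
$$\phi=\sum_{t\le T}\phi_t,\qquad\phi^{(r)}=\sum_{t\le r}\phi_t+\sum_{t>r}(2+2h_t).$$

**Smoothing.** For all real $y,y'$,
$$-\sigma(y')\ge-\sigma(y)-\sigma'(y)(y'-y)-(y'-y)^2,\qquad\sigma'(y)\ge0 .$$
Fix $z$ and select an active entry in each maximum. Since $h_t$ and $-y_t$ are convex, there is a vector $g$ such that, for all $v$,
$$\phi(z+v)\ge\phi(z)+\langle g,v\rangle-\sum_t\big(|\langle u_t,v\rangle|+h_t(v)\big)^2 .$$
For a given $v$, the last sum equals $\sum_t\langle v_t,v\rangle^2$ for some $v_t\in\pm u_t+\mathcal W_t$. By Lemma 2, the Gram matrix of the $v_t$ has absolute row sums at most $1+3/\eta+4\gamma T\le5/\eta$. Hence $\phi+(5/\eta)\|\cdot\|^2$ is convex. The same argument applies to $\phi^{(r)}$.

Let $f$ and $f^{(r)}$ be the $L$-envelopes with $L=60/\eta$. Then $f$ is $L$-smooth, $f\ge0$ and $f(0)\le2T$.

**Later terms are hidden.** Suppose that $u_r,\dots,u_T$ are hidden on $\{x\}$. Let $z$ be the proximal point of $x$ for $\phi^{(r)}$, and let $g=L(x-z)$. The sum, maximum and chain rules give
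$$g=\sum_t(-a_tu_t+b_tw_t),\qquad0\le a_t\le2,\quad0\le b_t\le4,\quad w_t\in\mathcal W_t .$$
More precisely, for $t\le r$ the maximum in $\phi_t$ assigns convex weights to its active entries. Let $p_t$ and $q_t$ be the weights of the second and third entries. Then $a_t=p_t+q_{t+1}\sigma'(y_t(z))$ for $t<r$, and $a_r=p_r$.

Lemma 2 gives
$$|\langle u_t,g\rangle|+h_t(g)\le2+12/\eta+12\gamma T\le L/4 .$$
Hence $|\langle u_t,z\rangle|\le h_t(z)+\frac14$ for $t\ge r$. For these $t$ we get $y_t(z)\le\frac14$ and $1-y_t(z)\le\frac54+2h_t(z)$. It follows that $\phi_t=2+2h_t$ near $z$ for every $t>r$. Locality gives condition (b) of Lemma 1, and also $\nabla f(x)=g$.

**The gradient is large.** Let $t\le r$ be the first index with $y_t(z)<1$. The entry $0$ of $\phi_t$ is inactive, so $p_t+q_t=1$. We have $a_t\ge p_t$. If $t=1$, then $q_t=0$. If $t>1$, then $\sigma'(y_{t-1}(z))=1$ and $a_{t-1}\ge q_t$. In either case some $a_s\ge\frac12$, and
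$$\|\nabla f(x)\|\ge-\langle g,u_s\rangle\ge\tfrac12-6\gamma T=\tfrac14 .$$

By Lemma 1, this bound applies to $\hat x$ with probability at least $9/10$. Finally, (1) holds with $L\Delta=120T/\eta$ under the stated bound on $R$. ∎

## Appendix D: Proof of Theorem 2

If $\eta>\frac1{64}$ or $\lambda>\frac\beta4$, the claimed rates follow from those of Nesterov's method and gradient descent [25]. Assume otherwise, and put $\Phi_y=f+\frac\lambda2\|\cdot-y\|^2$.

Up to an additive constant, the local objective in $\mathrm{Solve}(w,y)$ lies between $\Phi_y$ and $\Phi_y+\tau\|\cdot-w\|^2$. Let $P_Z$ be the projection onto the coordinates in $Z$, so that $\mathbb EP_Z=\eta I$. For any fixed point $v$, the point $v+P_Z(w-v)$ is feasible and lies within $\|v-w\|$ of $w$. By smoothness, the output $w^+$ satisfies
$$\mathbb E\Phi_y(w^+)\le\Phi_y(v)+\eta\langle\nabla\Phi_y(v),w-v\rangle+\frac\lambda{32}\|w-v\|^2.\tag{6}$$
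Here we used $\eta(\beta+\lambda)/2+\tau\le\lambda/32$.

### D.1 The strongly convex case

Let $e$ be the $\lambda$-envelope of $f$. It is $(\mu/2)$-strongly convex and has the same minimizer $x^\star$ as $f$. Consider one iteration, conditionally on the past. Let $v$ be the proximal point of $y$, and let $g=\nabla e(y)=\lambda(y-v)$.

Since $\Phi_y$ is $\lambda$-strongly convex, (6) gives $\mathbb E\|w_j-v\|^2\le16^{-j}\|y-v\|^2$. Telescoping and Minkowski's inequality yield
$$\mathbb E\hat g=g,\qquad\mathbb E\|\hat g\|^2\le\|g\|^2\sum_{j\ge1}2^j(5\cdot4^{-j})^2\le4\|g\|^2 .$$
Also $e(w_1)\le f(v)+\frac\lambda2\|v-w_1\|^2$, and so
$$\mathbb Ee(w_1)\le e(y)-\frac{\|g\|^2}{4\lambda}.\tag{7}$$

Let $z^+$ be the updated value of $z$. Expanding the square and using $\alpha(z-y)=y-x$ gives
$$\begin{aligned}\tfrac\mu4\mathbb E\|z^+-x^\star\|^2\le{}&(1-\alpha)\tfrac\mu4\|z-x^\star\|^2+\alpha\big(\langle g,x^\star-y\rangle+\tfrac\mu4\|y-x^\star\|^2\big)\\&+(1-\alpha)\langle g,x-y\rangle+\tfrac{4\alpha^2}{\mu}\|g\|^2 .\end{aligned}$$
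By strong convexity, the two middle terms sum to at most $\alpha f^\star+(1-\alpha)e(x)-e(y)$. Also $4\alpha^2/\mu=1/(4\lambda)$. Adding (7) shows that
$$\Psi=e(x)-f^\star+\tfrac\mu4\|z-x^\star\|^2$$
contracts by a factor $1-\alpha$ in expectation. Initially $\Psi\le\frac32(f(0)-f^\star)$.

For the final call, apply (6) with $w=y=x$ and with $v$ the proximal point of $x$. Since $e(x)-f^\star\ge\frac\lambda2\|x-v\|^2$, this gives $\mathbb Ef(\hat x)-f^\star\le\frac{17}{16}\mathbb E[e(x)-f^\star]$. Therefore
$$\mathbb Ef(\hat x)-f^\star\le2(1-\alpha)^n(f(0)-f^\star)\le\tfrac\epsilon{10}(f(0)-f^\star).$$
The expected number of rounds is $4n+2$. Markov's inequality, applied to the error and to the number of rounds, completes the proof. ∎

### D.2 The non-convex case

Define
$$\Delta(y)=f(y)-\min_x\big(f(x)+\lambda\|x-y\|^2\big)\ge0,$$
and let $v$ attain this minimum. Then $\nabla\Phi_y(v)=\lambda(y-v)$. Inequality (6) with $w=y$ gives
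$$\mathbb Ef(w^+)\le\Phi_y(v)+\tfrac\lambda2\|y-v\|^2=f(y)-\Delta(y).$$
The randomly chosen iterate $y=y_i$ thus has $\mathbb E\Delta(y)\le F/n$. With probability at least $9/10$, it has $\Delta(y)\le10F/n$.

Let $x_0=y,x_1,\dots,x_k$ be the gradient iterates, and put $\Sigma=\sum_{j<k}\|\nabla f(x_j)\|^2$. The descent lemma, the definition of $\Delta$ and Cauchy–Schwarz give
$$\frac\Sigma{2\beta}\le f(y)-f(x_k)\le\Delta(y)+\frac{\lambda k\Sigma}{\beta^2}\le\Delta(y)+\frac\Sigma{4\beta}.$$
Since $k\ge\beta/(8\lambda)$, the output satisfies
$$\|\nabla f(\hat x)\|^2\le\Sigma/k\le32\lambda\Delta(y)\le\epsilon .$$
The number of rounds is $2n+k$, and $k\le1/\eta$. ∎

## Appendix E: Proofs of Theorem 3 and Proposition 1

### E.1 Proof of Theorem 3

Let $T=2^n-1$, with $n$ chosen at the end. Put
$$Q=7T^3,\qquad\zeta=\frac1{300T},\qquad B=10^6Q^2T .$$
Apply Lemma 3 with $p=1/(10MT^2)$. "Hidden" now means (4), so condition (a) of Lemma 1 holds.

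**Construction.** Define
$$D=\frac{54}{\theta^2}\operatorname{dist}(x,\mathcal K)^2,\qquad y_t=\langle u_t,x\rangle,\qquad\Lambda_t=\sqrt{1+D+y_t^2},\qquad\sigma_t=2y_t-\Lambda_t .$$
Let $\chi$ vanish on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and have derivative $4\min(s,1-s)$ on $[0,1]$. Then
$$\chi'=\sqrt{8\min(\chi,1-\chi)},\qquad\chi'(s)\le\min(2,4s_+),\qquad|\chi''|\le4 .$$

Take a complete binary tree with $T$ internal nodes, which we call gates. Label its nodes from left to right as
$$\text{leaf }1,\ \text{gate }1,\ \text{leaf }2,\ \dots,\ \text{gate }T,\ \text{leaf }T+1 .$$
Leaf $t$ lies in the left subtree of gate $t$ and in the right subtree of gate $t-1$, whenever those gates exist. If gate $t$ has height $j\in\{0,\dots,n-1\}$, put $a_t=2^{j/2}$.

A random walk starts at the root and moves right at gate $t$ with probability $\pi_t=\chi(\sigma_t/a_t)$. The leaves have values
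$$V_t=2\sum_{s\ge t}a_s^2-\chi\Big(\frac{\sigma_t+5}8\Big)\quad(t\le T),\qquad V_{T+1}=0 .$$
Let $U(x)$ be the expected value of the leaf reached, and define
$$f=U+D+\tfrac\zeta2\|x\|^2 .$$
Then $f\ge0$ and $f(0)\le2\sum_sa_s^2=n2^n$.

Let $U_t^-$ and $U_t^+$ be the expected values of walks started at the left and right children of gate $t$. The gates of a subtree of height $j$ have $\sum_sa_s^2=(j+1)2^j$. Comparing leaf values therefore gives
$$a_t^2\le U_t^--U_t^+\le3na_t^2.\tag{8}$$

**Smoothness.** All these functions have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. We have $\|\nabla D\|^2=216D/\theta^2$ and $\|\nabla^2D\|\le108/\theta^2$. Hence
$$\|\nabla\sigma_t\|\le C/\theta,\qquad\|\nabla^2\sigma_t\|\le C/(\theta^2\Lambda_t).$$
Since $\sigma_t\le\Lambda_t$ and $\chi'(s)\le4s_+$, it follows that
$$\|\nabla\pi_t\|\le\frac C{\theta a_t},\qquad\|\nabla^2\pi_t\|\le\frac C{\theta^2a_t^2}.$$
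Leaf values have gradients at most $C/\theta$ and Hessians at most $C/\theta^2$.

The expected value from gate $t$ is $(1-\pi_t)U_t^-+\pi_tU_t^+$. By (8), its gradient norm exceeds the larger gradient norm of its children by at most $Cna_t/\theta$. Summing a geometric series bounds its gradient norm by $Cna_t/\theta$.

Its Hessian norm exceeds the larger Hessian norm of its children by at most
$$2\|\nabla\pi_t\|\,\|\nabla U_t^--\nabla U_t^+\|+3na_t^2\|\nabla^2\pi_t\|\le Cn/\theta^2 .$$
There are $n$ levels, so $f$ is $L$-smooth with $L=Cn^2/\theta^2$.

**Later gates are hidden.** Suppose that $u_t$ is hidden on $\{x\}$. By (4), either $y_t\le0$ or $3y_t^2\le D+\frac38$. In both cases $\sigma_t<0$, so $\pi_t=0$ near $x$.

Define $f^{(r)}$ by setting $\pi_t\equiv0$ for all $t\ge r$. The leaves $t>r$ then have probability zero, so $f^{(r)}$ depends only on $u_1,\dots,u_r$. This proves condition (b) of Lemma 1.

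**The gradient is large.** We show that $\pi_T(x)=0$ implies $\|\nabla f(x)\|>\frac1{32}$. Viewed as a function of $\sigma_1,\dots,\sigma_T$, the value $U$ has partial derivatives $-m_t$, where
$$m_t=\Pr[\text{reach gate }t]\,\frac{U_t^--U_t^+}{a_t}\,\chi'\Big(\frac{\sigma_t}{a_t}\Big)+\frac18\Pr[\text{reach leaf }t]\,\chi'\Big(\frac{\sigma_t+5}8\Big).$$
By (8), $m_t\ge0$ and $\sum_tm_t\le Q$. Consequently,
$$\nabla f=-\sum_tm_t\nu_tu_t+\omega\nabla D+\zeta x,\qquad\nu_t\in[1,3],\quad\omega\in[1,1+Q].\tag{9}$$

Let $\bar x$ be the projection of $x$ onto $\mathcal K$, and put $v=x-\bar x$. Then $\nabla D=108v/\theta^2$. Since $\mathcal K$ contains $0$ and $Bu_t$, the projection inequality gives
$$\langle v,x\rangle\ge\langle v,\bar x\rangle\ge0,\qquad\langle v,u_t\rangle\le\|v\|\|x\|/B.\tag{10}$$

Suppose for a contradiction that $\|\nabla f(x)\|\le\frac1{32}$.

*Step 1: the point is bounded and close to $\mathcal K$.* Taking the inner product of (9) with $x$ gives $\|x\|\le4Q/\zeta=1200QT$. Taking it with $v$ gives
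$$\|\nabla D\|\le\tfrac1{32}+3Q\|x\|/B\le1 .$$
Hence $\|v\|\le\frac1{108}$ and $D\le\frac1{200}$. For every $t$, it follows that $y_t\ge-\|v\|-B\gamma\ge-\frac14$, and so $\sigma_t\ge-2$.

*Step 2: some $t$ has $m_t\ge\frac3{32}$ and $\sigma_t\le a_t$.* Descend from the root, moving to the likelier child as long as $\min(\pi_t,1-\pi_t)<1/(8a_t^2)$. The random walk reaches each node on this path with probability at least $1-\sum_{j\ge0}2^{-j}/8=\frac34$.

If the descent stops at a gate $t$, then $\sigma_t<a_t$ and $\chi'(\sigma_t/a_t)\ge1/a_t$. By (8), $m_t\ge\frac34$.

Otherwise it ends at a leaf $t$, and $t\le T$ because $\pi_T=0$. The descent moved left at gate $t$, so $\pi_t<1/(8a_t^2)$, which forces $\sigma_t<\frac14$. By Step 1, $(\sigma_t+5)/8\in[\frac14,\frac34]$, where $\chi'\ge1$. Thus $m_t\ge\frac3{32}$.

*Step 3: the contradiction.* For this $t$ we have $y_t\le a_t+\sqrt{1+D}\le T+2$. Equations (9) and (10) give
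$$\langle\nabla f(x),u_t\rangle\le-\frac3{32}+3Q\gamma+\frac{(1+Q)\|x\|}B+\zeta(T+2)\le-\frac3{32}+0.02<-\frac1{32}.$$
This contradicts the assumption.

**Conclusion.** By Lemma 1, any algorithm with at most $T-1$ rounds has $\|\nabla f(\hat x)\|>\frac1{32}$ with probability at least $9/10$. Condition (1) holds when $n^32^n\le cX$. The largest such $n$ gives $T-1\ge c'X/\log^3X$ for an absolute constant $c'>0$. Applying the construction to the correspondingly dilated family $\mathcal A$ and rescaling proves the theorem. ∎

### E.2 Proof of Proposition 1

1. Let $\Pi$ be the projection onto the normal space of $A$. Then $\operatorname{dist}(x+\varrho u,A)=\varrho\|\Pi u+v\|$ for a fixed vector $v$ in that space. This is at least $\varrho\|\Pi'u\|$, where $\Pi'$ projects onto the part of the normal space orthogonal to $v$. The rank of $\Pi'$ is at least $\eta d-1$. The standard lower tail bound for random projections gives $\Pr[\|\Pi'u\|^2\le\eta/4]\le e^{-c\eta d}$, which suffices for $d\ge C/\eta^2$.

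2. Put $\theta=(8L)^{-1/\eta}$. Only points of $A$ within $2\varrho$ of $x$ matter. Cover them by $(2L/\theta)^{(1-\eta)d}$ balls of radius $\theta\varrho$, and double each radius. By monotonicity of surface area for convex bodies, each doubled ball contains at most a fraction $(2\theta)^{d-1}$ of the sphere. The probability in question is therefore at most
$$\frac{(4L\theta^\eta)^d}{2\theta}=\frac{2^{-d}}{2\theta},$$
which is below $e^{-\sqrt d}$ for large $d$.

3. The sparse set is a union of at most $2^d$ affine subspaces of dimension at most $d/2$. Part 2 applies with $L=12$ and $\eta=\frac12$.

   For the low-rank set, differences of its points have rank at most $k=\lfloor2n/5\rfloor$. By [28, Lemma 3.1], the $n\times n$ matrices of rank at most $k$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(2n+1)k}$. Take $\delta=r'/(4r)$, and discretize the norm in $[0,2r]$ with spacing $r'/2$. This covers the intersection with any ball of radius $r$ by $(36r/r')^{(2n+1)k+1}$ balls of radius $r'$. The exponent is at most $0.9d$ for $n\ge6$, so Part 2 applies with $L=36$ and $\eta=0.1$. ∎
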